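# A Short Proof of the Convergence Rates of ePOET under Mixed Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the rates that Dai, Uematsu and Matsuda (2022) state for the extended POET (ePOET) covariance estimator, with or without observable factors. The nonconvex sparse factor step is analysed by comparing its minimizer with two feasible points. One is the truth with orthonormalized factors, and the other is the estimate with a single row corrected. Apart from elementary facts, the only outside input is a Bernstein inequality for mixing sequences. The argument also sharpens the rates. We show that the accompanying precision bound with observable factors is false as stated, and we prove it when the two sets of loadings are not nearly collinear.

**Keywords:** Weak factors, SOFAR estimator, Orthogonality constraint, Row-wise error bound, Thresholding.

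## 1 Introduction

When the number of series is comparable to the number of observations, accurate covariance estimation requires structure. Thresholding exploits sparsity (Bickel and Levina, 2008; Cai and Liu, 2011). The POET estimator of Fan et al. (2013) applies it after pervasive factors have been removed by principal components.

Dai, Uematsu and Matsuda (2022), henceforth DUM, allow observable factors together with weak latent factors that have sparse loadings. Their ePOET estimator extracts the latent part by sparse orthogonal factor regression (SOFAR; Uematsu et al., 2019). Their main result, Theorems 4.1–4.3 and 4.5, gives rates for the estimated covariance matrices. Their Theorems 4.4 and 4.6 treat the precision matrix.

The only earlier proof we know is that of DUM. It has 26 appendix lemmas and imports its two central steps: a Frobenius bound from Uematsu and Yamagata (2023a), and a Karush–Kuhn–Tucker (KKT) expansion with remainder bounds from Uematsu and Yamagata (2023b). Other work on weak factors studies different estimators, such as diversified projections (Fan and Liao, 2019) and principal components (Fan et al., 2024; Wei and Zhang, 2024). Zheng et al. (2023) handle the SOFAR constraints by manifold calculus for the purpose of inference.

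Our proof rests on three observations.

1. Orthonormalizing the true factors makes them feasible, and the first-stage regression error can be absorbed into the noise. One argument then covers the models with and without observable factors.
2. After a rotation, the loading error is at most a constant times the error in the common component. The Frobenius bound follows in a few lines.
3. Replacing one estimated row, with error $h$, by the true row gains about $h^2/2$ in the criterion. Restoring orthogonality by Gram–Schmidt costs only $O(\rho h)$, where $\rho$ is the target rate. Hence $h=O(\rho)$, with no KKT conditions.

These steps also settle two points left open in DUM's argument. The true factors used there as a competitor need not satisfy $F'F/T=I$, and the KKT identity used there has no multiplier for the orthogonality of the loadings.

Several ingredients are borrowed. The basic inequality in Lemma A.4 follows Uematsu and Yamagata (2023a), with the usual lasso support argument (Bickel et al., 2009). Lemma A.3 is an elementary argument in the style of Davis and Kahan (1970) and Wedin (1972); Uematsu et al. (2019, Lemma 3) use a related perturbation bound for distinct singular values. The passage from residuals to covariances follows the plan of Fan et al. (2011, 2013) and uses the shrinkage property of soft thresholding (Donoho, 1995). Perturbing a point and then restoring feasibility is a standard device in optimization (Bonnans and Shapiro, 2000), although we have not seen it used for this row-wise bound.

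### 1.1 Notations and organization

We write $\|M\|$, $\|M\|_F$, $\|M\|_1$ and $\|M\|_{\max}$ for the spectral, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. The largest Euclidean length of a row is $\|M\|_{2,\infty}$, and $P_M$ projects onto the column space of $M$. Also
$$\langle M,V\rangle=\operatorname{tr}(M'V),\qquad \|M\|_\Sigma=N^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_F .$$
The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$, $T$ or any index. We take $N$ sufficiently large throughout. All statements about DUM refer to the discussion paper of August 2022.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results and Section 5 concludes. Appendix A contains the proof and Appendix B the counterexample.

## 2 Model

The $N$-dimensional observations are
$$y_t=Ax_t+Bf_t+e_t,\qquad t=1,\dots,T,$$
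or $Y=XA'+FB'+E$ in matrix form. The factors $x_t\in\mathbb R^r$ are observed and $f_t\in\mathbb R^K$ are latent. As in DUM's theory, $r\ge0$ and $K\ge1$ are fixed and known. The normalization is
$$\mathbb E f_tf_t'=I_K,\qquad B'B=\operatorname{diag}(s_1^2,\dots,s_K^2),\qquad s_1\ge\dots\ge s_K>0 .$$
The three components are uncorrelated, so the target is
$$\Sigma=A\Sigma_xA'+BB'+\Sigma_e,$$
where $\Sigma_x=\operatorname{cov}(x_t)$ and $\Sigma_e=\operatorname{cov}(e_t)=(\sigma_{ij})$. We denote the $i$th row of $B$ by $b_i'$.

Factor $k$ affects at most $N_k=\lfloor N^{\alpha_k}\rfloor$ series, where $1\ge\alpha_1\ge\dots\ge\alpha_K>0$ are fixed. The sparsity of $\Sigma_e$ is measured by $m_N=\max_i\sum_j|\sigma_{ij}|^q$ for a fixed $q\in[0,1]$, with $0^0=0$.

## 3 Estimation Methodology

Given a penalty $\eta$ and a threshold scale $\omega$, ePOET is computed in four steps.

**Step 1.** Put $\hat A'=(X'X)^{-1}X'Y$ and $\hat U=Y-X\hat A'$. If $r=0$, put $\hat U=Y$.

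**Step 2.** Let $(\hat B,\hat F)$ be any minimizer of
$$\tfrac12\|\hat U-\tilde F\tilde B'\|_F^2+\eta\|\tilde B\|_1$$
over the compact set
$$\tilde F'\tilde F=TI_K,\quad \tilde B'\tilde B\text{ diagonal},\quad \|\tilde B\|_{2,\infty}\le C_b,\quad \|\tilde F\|_{2,\infty}\le C_f\sqrt{\log T}. \tag{3.1}$$
The last two restrictions are DUM's (4.10). Put $\hat E=\hat U-\hat F\hat B'$.

**Step 3.** Put
$$\hat\sigma_{ij}=\frac1T\sum_t\hat e_{ti}\hat e_{tj},\qquad \hat\theta_{ij}=\frac1T\sum_t(\hat e_{ti}\hat e_{tj}-\hat\sigma_{ij})^2,\qquad \tau_{ij}=C_\tau\omega\hat\theta_{ij}^{1/2}.$$
The matrix $\hat\Sigma_e^\tau=(\hat\sigma^\tau_{ij})$ has diagonal entries $\hat\sigma_{ii}$ and off-diagonal entries $\operatorname{sign}(\hat\sigma_{ij})(|\hat\sigma_{ij}|-\tau_{ij})_+$.

**Step 4.** With $\hat\Sigma_x$ the sample covariance matrix of $x_t$, put
$$\hat\Sigma=\hat A\hat\Sigma_x\hat A'+\hat B\hat B'+\hat\Sigma_e^\tau .$$

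## 4 Theoretical Properties

**Assumption 4.1** *Column $k$ of $B$ has at most $N_k$ nonzero entries, $\|B\|_{\max}\le C$, and $s_k^2\asymp N_k$. If $s_k\ne s_l$, then $|s_k-s_l|\ge cs_k$.*

**Assumption 4.2** *The process $(x_t,f_t,e_t)$ is strictly stationary. Its three components are mutually uncorrelated, and $f_t$ and $e_t$ have mean zero. Each coordinate $z$ satisfies $\mathbb E\exp(cz^2)\le C$. The eigenvalues of $\Sigma_e$ lie in $[c,C]$, and $\theta_{ij}=\operatorname{Var}(e_{ti}e_{tj})\ge c$.*

**Assumption 4.3** *The strong mixing coefficients of this process satisfy $\alpha(n)\le C\exp(-cn^{\gamma_1})$ for some $\gamma_1>0$.*

**Assumption 4.4** *For some $v>0$, $\|E\|\le C\sqrt{N\vee T}$ with probability at least $1-O((N\vee T)^{-v})$. Moreover, $P(|(B'e_t)_k|\ge x)\le2\exp(-cx^2/N_1)$ for all $k$ and $x\ge0$.*

DUM's assumptions imply these. In particular, they take $s_k=d_k\sqrt{N_k}$ with constants $d_k$. Each ratio $s_k/s_l$ is then constant or tends to $0$ or $\infty$, which gives the last part of Assumption 4.1. Ties are allowed.

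Write $L=\log(N\vee T)$, $\epsilon=\sqrt{L/T}$ and $\kappa=N_1/N_K$. We keep DUM's growth conditions: $T\asymp N^\zeta$ for some $\zeta>0$, and their (4.11), which reads
$$\kappa\sqrt{\frac{N\vee T}{N_KT}}=o(1). \tag{4.1}$$
We also keep their tuning. The penalty satisfies $C_\eta\sqrt{TL}\le\eta\lesssim\sqrt{TL}$. The constants $C_b,C_f,C_\eta$, and then $C_\tau$, are sufficiently large. (DUM fix the size of $C_\eta$ in their proof, just after their (A.24).)

DUM's rates are expressed through
$$\omega_{NT}=\frac{N_1^{3/2}\sqrt L}{N_K(N_K\wedge T)},\qquad \tilde\omega_{NT}=\omega_{NT}\vee\epsilon\sqrt{\log T}.$$
Ours are expressed through
$$\rho=\kappa\,(N_K^{-1/2}+\epsilon),$$
which satisfies
$$\rho\le2\omega_{NT},\qquad \rho\sqrt L=o(1). \tag{4.2}$$
Indeed, $\rho\le2\kappa\sqrt{L/(N_K\wedge T)}$. This bound is at most $2\omega_{NT}$ because $N_1\ge N_K\wedge T$. It is also at most $2\sqrt L$ times the left side of (4.1), which has the order of a negative power of $N$.

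### 4.1 Case 1: Latent factors only

**Theorem 4.1** *Let $r=0$, let Assumptions 4.1–4.4 and (4.1) hold, and take any $\omega\gtrsim\rho$. With probability at least $1-O((N\vee T)^{-v})$,*

*(a)* $\|\hat\Sigma_e^\tau-\Sigma_e\|\lesssim m_N\omega^{1-q}$;

*(b)* $\|\hat\Sigma-\Sigma\|_\Sigma\lesssim \sqrt N\,L/T+m_N\omega^{1-q}$;

*(c)* $\|\hat\Sigma-\Sigma\|_{\max}\lesssim\omega$.

*If $m_N\omega^{1-q}=o(1)$, then on the same event both estimators are positive definite, and*

*(d)* $\|(\hat\Sigma_e^\tau)^{-1}-\Sigma_e^{-1}\|\lesssim m_N\omega^{1-q}$;

*(e)* $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\lesssim m_N\omega^{1-q}$.

By (4.2) we may take $\omega\asymp\omega_{NT}$, which gives DUM's Theorems 4.1–4.4. Part (e) removes the factor $N_1^{3/2}(N_1\vee T)^{1/2}/N_K^2\ge1$ from their Theorem 4.4 and weakens its side condition. The smaller choice $\omega=\rho$ is also allowed. For strong factors it equals $N^{-1/2}+\sqrt{L/T}$, the rate of POET.

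### 4.2 Case 2: Observable and latent factors

**Assumption 4.5** *The eigenvalues of $\Sigma_x$ lie in $[c,C]$, and $\lambda_{\min}(A'A)\ge cN$.*

**Theorem 4.2** *Let $r\ge1$, and add Assumption 4.5 to the other hypotheses of Theorem 4.1. Then (a), (b) and (d) hold unchanged, and (c) holds with right side $\omega+\|A\|_{\max}^2\epsilon$. Part (e) holds provided that*
$$\|Au+Bw\|^2\gtrsim N\|u\|^2+N_K\|w\|^2\qquad\text{for all }u\in\mathbb R^r,\ w\in\mathbb R^K. \tag{4.3}$$

This gives DUM's Theorem 4.5, whether the threshold uses $\omega_{NT}$ or $\tilde\omega_{NT}$. Their maximum-norm assertion tacitly takes $\|A\|_{\max}$ bounded, through its appeal to Fan et al. (2011). Some such bound is necessary. Multiplying $A$ by $a\ge1$ preserves the assumptions, $\hat U$ and $\hat A-A$, but multiplies the error term $A(\hat\Sigma_x-\Sigma_x)A'$ by $a^2$.

DUM's Theorem 4.6 asserts (e) without (4.3). The next result shows that (4.3) is automatic for weak latent factors and bounded loadings, but cannot be dropped in general.

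**Proposition 4.1** *(i) Under Assumptions 4.1 and 4.5, condition (4.3) holds if $\alpha_1<1$ and $\|A\|_{\max}\le C$.*

*(ii) There is a model with bounded loadings that satisfies all the hypotheses of DUM's Theorem 4.6, with $m_N\tilde\omega_{NT}^{1-q}\to0$, in which $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\ge1/3-o_p(1)$.*

## 5 Conclusion

The ePOET rates follow from one concentration event and two comparisons of the SOFAR criterion. The first comparison controls the total loading error, and the second controls each row. Observable factors require no separate analysis of SOFAR. They do matter for the precision matrix, whose estimate can be inconsistent when observable and latent loadings are collinear.

## A Proofs of the Main Results and Lemmas

We prove both theorems together. When $r=0$, terms involving $X$ or $A$ are absent. Put
$$\mu=\eta/T\asymp\epsilon,\qquad \delta=\sqrt\kappa+\epsilon\sqrt{N_1}=\rho N_K/\sqrt{N_1},$$
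so that $1\le\delta\le\rho\sqrt{N_K}$.

### A.1 Reduction to a deterministic problem

We use the following form of Merlevède et al. (2011, Theorem 1 and Remarks 1–3). Let $\xi_t$ be centred variables with mixing coefficients $\alpha(n)\le\exp(-cn^{\gamma_1})$ and tails $P(|\xi_t|>x)\le\exp(1-(x/b)^{\gamma_2})$. Suppose that $1/\gamma:=1/\gamma_1+1/\gamma_2>1$. Then, for $T\ge4$ and $x\ge2$,
$$P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le T e^{-x^\gamma/C}+2e^{-x^2/(CT)}, \tag{A.1}$$
where $C$ depends only on $b,c,\gamma_1,\gamma_2$. Since $\alpha(n)\le1/4$, the prefactor in Assumption 4.3 can be absorbed into $c$.

**Lemma A.1** *Consider the sequences $1$, $x_{tl}$, $f_{tk}$, $e_{ti}$ and $(B'e_t)_k/\sqrt{N_1}$, for $t\le T$. With probability at least $1-O((N\vee T)^{-v})$, all their terms are $O(\sqrt L)$, the sample mean of every product of four of them (repeats allowed) is within $O(\epsilon)$ of its expectation, and $\|E\|\lesssim\sqrt{N\vee T}$.*

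*Proof:* The variables are uniformly sub-Gaussian, so a union bound gives the first claim. Their centred products satisfy the tail condition with $\gamma_2=1/2$. Apply (A.1) to these $O(N^4)$ products, with $x$ a large multiple of $\sqrt{TL}$. The first term decays faster than every power of $N$ because $T\asymp N^\zeta$, and the second is $O((N\vee T)^{-v-4})$. The last claim is Assumption 4.4. □

Everything below is deterministic on this event.

**Lemma A.2** *We have $\|\hat A-A\|_{\max}\lesssim\epsilon$ and $\|\hat U\|_{\max}\lesssim\sqrt L$. Moreover, $\hat U/\sqrt T=\Phi B'+W$, where $(B,\sqrt T\Phi)$ satisfies (3.1) and*
$$\|W\|=o(\sqrt{N_K}),\qquad \|WP_B\|_F\lesssim\delta,\qquad \|W'\Phi\|_{2,\infty}\le\mu/2. \tag{A.2}$$
*The columns of $W-E/\sqrt T$ have length $O(\epsilon)$, and those of $W$ have length $O(1)$.*

*Proof:* By Lemma A.1, the eigenvalues of $X'X/T$ are of order one, and the regression of any column of $F$ or $E$ on $X$ has coefficients $O(\epsilon)$. This bounds $\hat A-A$. It also shows that $P_X$ maps each such column to a vector of length $O(\epsilon\sqrt T)=O(\sqrt L)$. Hence, with $Q=I-P_X$,
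$$\|QF\|_{\max}+\|QE\|_{\max}\lesssim\sqrt L,\qquad \|E'QF/T\|_{\max}\lesssim\epsilon,\qquad S:=(F'QF/T)^{1/2}=I+O(\epsilon).$$
The bound on $\hat U=QFB'+QE$ follows.

Set $\Phi=QFS^{-1}/\sqrt T$. Then $\Phi'\Phi=I$, and (3.1) holds because $L\asymp\log T$. The remainder is
$$W=QE/\sqrt T+\Phi(S-I)B',$$
which gives the claims about columns. Its second term has Frobenius norm $O(\epsilon\sqrt{N_1})$, which is both $O(\delta)$ and $o(\sqrt{N_K})$. For its first term, (4.1) and Lemma A.1 give
$$\frac{\|E\|}{\sqrt T}=o(\sqrt{N_K}),\qquad \frac{\|EP_B\|_F}{\sqrt T}\le\frac{\|EB\|_F}{s_K\sqrt T}\lesssim\sqrt\kappa .$$
Finally, $W'\Phi=(E'QF/T)S^{-1}+B(S-I)$ has rows of length $O(\epsilon)$. This is at most $\mu/2$ when $C_\eta$ is large. □

### A.2 The SOFAR estimator

Permute the estimated factors so that the column lengths $\hat s_k$ of $\hat B$ are nonincreasing. Put
$$\hat\Phi=\hat F/\sqrt T,\qquad \Delta=\hat\Phi\hat B'-\Phi B',\qquad d=\|\Delta\|_F,\qquad H=\Phi'\hat\Phi .$$
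Since $\hat B-BH=\Delta'\hat\Phi$,
$$\|\hat B-BH\|_F\le d. \tag{A.3}$$

**Lemma A.3** *There is an orthogonal matrix $R$, commuting with $B'B$, such that $\|\hat B-BR\|_F\lesssim d$.*

*Proof:* Weyl's inequality for singular values gives $|\hat s_k-s_k|\le d$. The $(k,l)$ entry of the identity
$$H\hat B'\hat B-B'BH=\Phi'\Delta\hat B+B'\Delta'\hat\Phi$$
gives $|H_{kl}|\,|\hat s_l^2-s_k^2|\le d(\hat s_l+s_k)$. As $|H_{kl}|\le1$, it follows that $|H_{kl}|\,|s_l-s_k|\le2d$. By Assumption 4.1, $s_k|H_{kl}|\lesssim d$ whenever $s_k\ne s_l$. Setting these entries of $H$ to zero therefore changes $BH$ by $O(d)$.

What remains is block diagonal, with one block $H_s$ for each distinct value $s$ of the $s_k$. Let $B_s$ and $\hat B_s$ be the corresponding columns of $B$ and $\hat B$. By (A.3), $B_sH_s$ is within $O(d)$ of $\hat B_s$, whose singular values are within $d$ of $s$. Since $B_s/s$ has orthonormal columns, every singular value of $H_s$ is $1+O(d/s)$. Replacing these singular values by one makes $H_s$ orthogonal and changes $B_sH_s$ by $O(d)$. The resulting blocks form $R$. □

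From now on, replace $(\Phi,B)$ by $(\Phi R,BR)$, and $H$ by $R'H$. This leaves $\Phi B'$, $BH$, $BB'$, $B'B$ and the row lengths of $B$, $\Phi$ and $W'\Phi$ unchanged. It therefore preserves Lemma A.2, (A.3) and (4.3), and $B$ still has at most $KN_1$ nonzero rows.

Put $D=\hat B-B$ and $\Psi=\hat\Phi-\Phi$. Since $\Delta=\Psi B'+\hat\Phi D'$, Lemma A.3 gives
$$\|D\|_F\lesssim d,\qquad \|\Psi B'\|_F\lesssim d,\qquad \|\Psi\|_F\lesssim d/\sqrt{N_K}. \tag{A.4}$$
Writing $W'\hat\Phi=W'\Phi+W'\Psi$ and using (A.2), we obtain, for every $N\times K$ matrix $V$,
$$|\langle W'\hat\Phi,V\rangle|\le\tfrac\mu2\|V\|_1+o(1)\,d\,\|V\|_F. \tag{A.5}$$

**Lemma A.4** *We have $d^2+\mu\|D\|_1\lesssim\delta^2$. In particular, $\|\Psi\|_F\lesssim\rho$.*

*Proof:* Comparing the minimizer with the feasible point $(B,\sqrt T\Phi)$ gives
$$\tfrac12d^2\le\langle WP_B,\Psi B'\rangle+\langle W'\hat\Phi,D\rangle+\mu(\|B\|_1-\|\hat B\|_1).$$
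The first term on the right is $O(\delta d)$ by (A.2) and (A.4). The second is at most $\frac\mu2\|D\|_1+o(1)d^2$ by (A.5). For the third, $B$ has at most $K^2N_1$ nonzero entries, so the triangle and Cauchy–Schwarz inequalities give
$$\|B\|_1-\|\hat B\|_1\le2K\sqrt{N_1}\|D\|_F-\|D\|_1 .$$
As $\mu\sqrt{N_1}\lesssim\delta$, we conclude that $d^2+\mu\|D\|_1\lesssim\delta d$. Thus $d\lesssim\delta$, and the claims follow. □

**Lemma A.5** *We have $\|D\|_{2,\infty}\lesssim\rho$.*

*Proof:* Hold $\hat F$ fixed and put $Z=\hat U'\hat\Phi/\sqrt T=BH+W'\hat\Phi$. Then $\hat B$ minimizes
$$\ell(M)=\tfrac12\|M-Z\|_F^2+\mu\|M\|_1$$
over matrices with orthogonal columns and rows of length at most $C_b$. By Lemmas A.2 and A.4, the rows of
$$Z-B=B\Phi'\Psi+W'\Phi+W'\Psi$$
have length $O(\rho)$. Fix $i$, and let $h=\|\hat b_i-b_i\|\le2C_b$.

*Replace one row.* Let $M$ be $\hat B$ with its $i$th row replaced by $b_i'$. Expanding the square in that row gives
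$$\ell(M)-\ell(\hat B)\le-\tfrac12h^2+h\|Z-B\|_{2,\infty}+\sqrt K\mu h\le-\tfrac12h^2+C\rho h. \tag{A.6}$$
The matrix $M-B$ is $D$ with one row set to zero, so its Frobenius norm is $O(\delta)=o(\sqrt{N_K})$. With Lemma A.4, this gives
$$\lambda_{\min}(M'M)\gtrsim N_K,\qquad \|M\|_F\lesssim\sqrt{N_1},\qquad \mu\|M\|_1\lesssim\mu N_1+\delta^2\lesssim\rho N_K .$$

*Restore feasibility.* The off-diagonal entries of $M'M=\hat B'\hat B+b_ib_i'-\hat b_i\hat b_i'$ are $O(h)$. Regressing each column of $M$ on the preceding columns therefore gives coefficients $O(h/N_K)$. The residuals are orthogonal and form a matrix $MG$ with $\|G-I\|\lesssim h/N_K$.

The matrix $MG/\|G\|$ is feasible, since its columns are orthogonal and its rows are no longer than those of $M$. Write it as $M+V$. Because $G/\|G\|=I+O(h/N_K)$,
$$\|V\|_F\lesssim h\sqrt{N_1}/N_K=\rho h/\delta,\qquad \mu\|V\|_1\lesssim\rho h .$$

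*Compare.* By (A.3), $\|M-BH\|_F\le h+d\lesssim\delta$. Also $\|V\|_F\lesssim\delta$. Hence (A.5) gives
$$
\begin{aligned}
\ell(M+V)-\ell(M)&\le\langle M-BH,V\rangle-\langle W'\hat\Phi,V\rangle+\tfrac12\|V\|_F^2+\mu\|V\|_1\\
&\le C(\delta\|V\|_F+\mu\|V\|_1)\le C\rho h .
\end{aligned}
$$
Add this to (A.6). Optimality of $\hat B$ yields $0\le-\frac12h^2+C\rho h$, so $h\lesssim\rho$. □

### A.3 The covariance and precision matrices

*Proof:* [Theorems 4.1 and 4.2]

*Residuals.* We have $\hat E/\sqrt T=W-\Delta$. Column $i$ of $\Delta$ is $\Psi b_i+\hat\Phi(\hat b_i-b_i)$, which has length $O(\rho)$ by Lemmas A.4 and A.5. Lemma A.2 and (3.1) now give
$$\max_i\frac1T\sum_t(\hat e_{ti}-e_{ti})^2\lesssim\rho^2,\qquad \|\hat E\|_{\max}\lesssim\sqrt L .$$
By Cauchy–Schwarz and Lemma A.1, $|\hat\sigma_{ij}-\sigma_{ij}|\lesssim\rho$.

The sequences $(\hat e_{ti}\hat e_{tj})_t$ and $(e_{ti}e_{tj})_t$ differ in root mean square by $O(\rho\sqrt L)=o(1)$. Their sample standard deviations differ by no more, because centring is an orthogonal projection. The second sequence has sample variance $\theta_{ij}+O(\epsilon)$ by Lemma A.1. Thus $\hat\theta_{ij}\asymp1$, and for large $C_\tau$,
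$$|\hat\sigma_{ij}-\sigma_{ij}|\le\tau_{ij}\lesssim\omega .$$

*Parts (a) and (d).* For $i\ne j$, the value $\hat\sigma^\tau_{ij}$ is the point of $[\hat\sigma_{ij}-\tau_{ij},\hat\sigma_{ij}+\tau_{ij}]$ nearest zero. This interval contains $\sigma_{ij}$, so
$$|\hat\sigma_{ij}^\tau-\sigma_{ij}|\lesssim|\sigma_{ij}|\wedge\omega\le|\sigma_{ij}|^q\omega^{1-q}. \tag{A.7}$$
The same bound holds for $i=j$, because $\rho\lesssim\sigma_{ii}\wedge\omega$. This last inequality also shows that $\rho\lesssim m_N\omega^{1-q}$.

The spectral norm of a symmetric matrix is at most its largest absolute row sum, so (A.7) proves (a). If $m_N\omega^{1-q}=o(1)$, then $\hat\Sigma\succeq\hat\Sigma_e^\tau\succeq cI$. Part (d) follows from
$$(\hat\Sigma_e^\tau)^{-1}-\Sigma_e^{-1}=(\hat\Sigma_e^\tau)^{-1}(\Sigma_e-\hat\Sigma_e^\tau)\Sigma_e^{-1}.$$

*Parts (b) and (c).* Put $\Gamma=(A,B)$ and $\Omega=\operatorname{diag}(\Sigma_x,I_K)$. Define $\hat\Gamma$ and $\hat\Omega$ likewise, and let $J=\hat\Gamma-\Gamma=(\hat A-A,D)$. Then $\|\hat\Omega-\Omega\|\lesssim\epsilon$ by Lemma A.1, and
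$$\hat\Sigma-\Sigma=\hat\Gamma\hat\Omega J'+\hat\Gamma(\hat\Omega-\Omega)\Gamma'+J\Omega\Gamma'+(\hat\Sigma_e^\tau-\Sigma_e). \tag{A.8}$$
In each entry of the first three terms, the latent block contributes $O(\rho)$ and the observable block contributes $O((1+\|A\|_{\max}^2)\epsilon)$. With (A.7), this proves (c).

Next, $\|\Sigma^{-1}\|\lesssim1$, and $\|\Sigma^{-1/2}\Gamma\|\lesssim1$ because $\Sigma\succeq c\Gamma\Gamma'$. The first three terms of (A.8) have bounded rank. Their $\|\cdot\|_\Sigma$ norms are therefore at most a constant times
$$N^{-1/2}(1+\|J\|_F^2)\lesssim N^{-1/2}(N\epsilon^2+\kappa)\le\sqrt N\,L/T+\rho .$$
The last term of (A.8) contributes $O(m_N\omega^{1-q})$ by (a). This proves (b).

*Part (e).* Let $\Lambda=\operatorname{diag}(\sqrt N I_r,\sqrt{N_K}I_K)$, which commutes with $\Omega$ and $\hat\Omega$. Condition (4.3), which is automatic for $r=0$, says that $\|\Lambda z\|\lesssim\|\Gamma z\|$ for all $z$. Hence
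$$\|\Lambda\Gamma'\Sigma^{-1}\|\lesssim\|\Lambda\Omega\Gamma'\Sigma^{-1}\|\lesssim\|\Gamma\Omega\Gamma'\Sigma^{-1}\|=\|I-\Sigma_e\Sigma^{-1}\|\lesssim1 .$$
Since $\|J\Lambda^{-1}\|\lesssim\epsilon+\delta/\sqrt{N_K}\lesssim\rho=o(1)$, we also have $\|\Lambda z\|\lesssim\|\hat\Gamma z\|$. The same calculation then gives $\|\Lambda\hat\Gamma'\hat\Sigma^{-1}\|\lesssim1$.

Multiply (A.8) by $\hat\Sigma^{-1}$ on the left and $\Sigma^{-1}$ on the right. These bounds yield
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\lesssim\|J\Lambda^{-1}\|+\|\hat\Omega-\Omega\|+\|\hat\Sigma_e^\tau-\Sigma_e\|\lesssim m_N\omega^{1-q}.\qquad\square$$

## B Discussion of Collinear Loadings

This appendix is not used in the proof of Theorems 4.1 and 4.2.

*Proof:* [Proposition 4.1] (i) The nonzero rows of $B$ number $O(N_1)=o(N)$, so they account for only $o(N)\|u\|^2$ of $\|Au\|^2\ge cN\|u\|^2$. On the other rows, $Au+Bw$ equals $Au$. Thus
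$$\sqrt N\|u\|\lesssim\|Au\|\lesssim\|Au+Bw\| .$$
The triangle inequality then gives $\sqrt{N_K}\|w\|\lesssim\|Bw\|\lesssim\|Au+Bw\|$.

(ii) Take $N=T$, $r=K=1$ and $A=B=(1,\dots,1)'$. Let all $x_t,f_t,e_{ti}$ be independent standard normal variables, and take $q=0$. Then $m_N=1$, $\tilde\omega_{NT}=\log N/\sqrt N$, and all of DUM's hypotheses hold. The threshold may use either $\omega_{NT}$ or $\tilde\omega_{NT}$, and the minimizer in Step 2 may be any measurable function of $\hat U$. Since $\Sigma=2AA'+I$, its second largest eigenvalue is $1$.

Given $(X,F)$, the Gaussian vector $E'X$ is independent of $QE$. Condition on $(X,F,QE)$. Then $\hat B$ is fixed, while $\hat A$ is Gaussian with covariance $I/(X'X)$. The squared distance from $\hat A$ to the span of $\hat B$ is therefore stochastically at least $\chi^2_{N-1}/(X'X)=1+o_p(1)$.

By Lemmas A.2 and A.5, both $\|\hat A\|^2$ and $\|\hat B\|^2$ equal $(1+o_p(1))N$. So the $2\times2$ matrix $\hat\Gamma'\hat\Gamma$ has determinant at least $(1-o_p(1))N$ and trace $(2+o_p(1))N$. Its smaller eigenvalue is at least $1/2-o_p(1)$.

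Also $\|\hat\Omega-I\|=o_p(1)$, and $\|\hat\Sigma_e^\tau-I\|=o_p(1)$ by Theorem 4.2(a). The second largest eigenvalue of $\hat\Sigma$ is thus at least $3/2-o_p(1)$. Weyl's inequality, applied to the inverses, gives
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\ge1-\tfrac23-o_p(1).\qquad\square$$

The step that fails in DUM's proof of their Theorem 4.6 is their (A.32). It bounds the smallest eigenvalue of the $N\times N$ matrix $A\Sigma_xA'+BB'$ below by a multiple of $N$, although that matrix has rank at most $r+K$.
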